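# Link-free dimension reduction for survival data: two critical angles between the lifetime and censoring subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without censoring, sliced inverse regression is root-$n$ consistent for arbitrary link functions. Its double slicing extensions give the lifetime and the censoring time an index model each, and remove the censoring bias by kernel smoothing. We ask what can be done when both links are arbitrary. The answer depends on the product $\theta$ of the sines of the principal angles between the two index subspaces. For normal covariates and a signal present early in follow-up, we find two sharp thresholds. Above $\theta=n^{-1}$, truncated slice moments and the lifetime subspace are estimable at the root-$n$ rate, up to logarithms, with neither subspace known. Polynomially below it, slice probabilities have no uniformly consistent estimator, even with both subspaces known. A single lifetime direction nevertheless remains estimable down to $\theta=n^{-2}$, and no further. We also obtain root-$n$ estimators of feature space slice moments for known nonlinear indices.

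## 1 Introduction

Sufficient dimension reduction replaces a covariate vector $X\in\mathbb R^p$ by a few indices that carry all its information about a response $T$. A main attraction of sliced inverse regression (SIR) [4] is that it is link-free. It uses only slice moments such as $E[XI(T\in D_\ell)]$, and these are estimable at the root-$n$ rate however irregular the link may be. See [6] for the minimax theory, and [2] for recent rates in reproducing kernel Hilbert spaces (RKHS).

For survival data, $T$ may be hidden by a censoring time $C$. Li, Wang and Chen [5] introduced double slicing, in which $T$ and $C$ have their own index subspaces $\mathcal B_T$ and $\mathcal B_C$. Cui, Xu and Wu [3] extended it to indices in an RKHS. They obtain the rate $n^{-\kappa}$, $\kappa<1/4$, for the slice moments and $n^{-\kappa/2}$ for the directions. Both papers smooth over $\mathcal B_T+\mathcal B_C$, so the link-free property is lost. Other methods [7, 12, 15, 17] also require smoothness, or further structure on the censoring law or the risk sets.

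Some restriction is needed. Robins and Ritov [9] showed that uniform consistency fails when an outcome and its observation probability are arbitrary functions of the same continuous covariate. For a covariate with $d$ categories, an average treatment effect is consistently estimable exactly when $d=o(n\log n)$ [13, 16], while $d=o(n^2)$ suffices for a homogeneous effect [16].

In the model of [3, 5], however, the two links act on different indices. We ask how close $\mathcal B_T$ and $\mathcal B_C$ may be if no smoothness is assumed. For the class in Section 2.1, with $\theta=n^{-s}$, the answer is as follows.

| | Slice moments on a ball | The subspace $\mathcal B_T$ |
|---|---|---|
| $s<1$ | rate $n^{-1/2}\log n$ | rate $n^{-1/2}\log n$ |
| $1<s<2$ | no uniform consistency | slower than root-$n$ by a power; a polynomial rate if $\dim\mathcal B_T=1$ |
| $s>2$ | no uniform consistency | no uniform consistency |

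The obstruction is a moiré effect. For unit vectors $\beta,\gamma$ at a small angle $\theta$, the product of $\cos(\beta^Tx/\theta)$ and $\cos(\gamma^Tx/\theta)$ contains a slow wave nearly orthogonal to both. Censoring can thus imitate a direction that belongs to neither subspace.

Several of our tools are borrowed. The two coupled equations below underlie the weighted form of the Kaplan–Meier estimator [11]. We expand them in a Wild sum [14] and estimate the terms by U-statistics, in the spirit of [8]. Pairwise comparison on a net goes back to Le Cam and Birgé [1]. The lower bounds use correlated perturbations as in [9, 10] and moment matching as in [16].

Sections 2 and 3 give the model and the estimator, Section 4 the results, and Section 5 their limits. All proofs are in the Appendix.

We write $P_{\mathcal A}$ for the orthogonal projection on $\mathcal A$, and $I(\cdot)$ for an indicator. Constants in $\lesssim$ and $O(\cdot)$ may depend on fixed quantities such as $p,L,\lambda$ and $\phi$, but never on $n$, $\theta$ or the links. The sample size $n$ is sufficiently large.

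## 2 Link-free adjustment for censoring

### 2.1 The model setup

We observe $n$ independent copies of $O=(\widetilde T,\Delta,X)$, where $\widetilde T=T\wedge C$ and $\Delta=I(T\le C)$. As in [3],
$$T=g_T(u(X),\varepsilon_T),\qquad C=g_C(v(X),\varepsilon_C),$$
with vector indices $u,v$ and errors independent of $X$. The links are positive and measurable.

**Condition 1.** $T$ and $C$ are independent given $X$.

**Condition 2.** On $[0,1]$, the conditional laws of $T$ and $C$ have Borel densities $f_T(t,x)$ and $f_C(t,x)$, both at most $a=1/16$.

We take versions that depend on $x$ only through $u(x)$ and $v(x)$ respectively. If the densities are bounded near time zero, Condition 2 is a choice of time unit. For slices $D_\ell=((\ell-1)/L,\ell/L]$, $\ell=1,\dots,L$, put
$$\psi_\ell(\phi)=E[\phi(X)I(T\in D_\ell)].$$
These are the quantities in Lemma 4 of [3].

Our main results concern linear indices. Fix $q,c\ge1$ with $q+c\le p$, and fix $L\ge q$ and $\lambda>0$. Let $\Theta(\mathcal A,\mathcal A')$ be the product of the sines of the principal angles between two subspaces. For $0<\theta\le1$, the class $\mathcal P(\theta)$ consists of the laws satisfying Conditions 1 and 2 and the following assumptions.

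- **(A1)** $X\sim N(0,I_p)$, $u(x)=P_{\mathcal B_T}x$ and $v(x)=P_{\mathcal B_C}x$, for unknown subspaces of dimensions $q$ and $c$.
- **(A2)** $\Theta(\mathcal B_T,\mathcal B_C)\ge\theta$.
- **(A3)** The matrix with columns $E[XI(T\in D_\ell)]$ has $q$th singular value at least $\lambda$.

Assumption (A3) is the coverage condition of SIR, imposed on the period $[0,1]$. No signal is required of $C$.

### 2.2 Estimating the slice moments

Let $F_T,F_C$ be the conditional distribution functions. The observed subdensities for $\Delta=1,0$ are $f_1=f_T(1-F_C)$ and $f_0=f_C(1-F_T)$. Hence
$$f_T=f_1+f_TF_C,\qquad f_C=f_0+F_Tf_C.\tag{1}$$
Each product seems to require two observations with the same covariate. But its first factor may be evaluated anywhere on a level set of $u$, and its second anywhere on a level set of $v$.

Let $X$ have a known density $\varphi$ with respect to a $\sigma$-finite measure $\mu$, and let $K\ge1$. Call a Markov kernel $\nu(x;dx',dx'')$ a *$K$-split* if $\int\nu(x;\cdot)\mu(dx)$ has both marginals $\mu$ and is at most $K\mu\otimes\mu$. We use signed kernels $\nu=\nu'+\nu''-\nu'''$ made of three $K$-splits; a single split is a special case. Call $\nu$ *exact* if, for all $s,t,x$,
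$$\int f_T(s,x')f_C(t,x'')\,\nu(x;dx',dx'')=f_T(s,x)f_C(t,x).\tag{2}$$

Let $\mathcal T_d$ be the set of ordered full binary trees with $d$ leaves, so $|\mathcal T_d|\le4^{d-1}$. The root and all left children have type 1, and right children have type 0. For $\tau\in\mathcal T_d$, with leaf types $\iota_1,\dots,\iota_d$, define two functions.

- Given times at the leaves, let each internal vertex inherit the time of its child of the same type. Let $J_\tau(t_1,\dots,t_d)$ indicate that the other child is always earlier and that the time of the root lies in $D_\ell$.
- Put $r=\phi\varphi$, assumed to lie in $L^1(\mu)\cap L^2(\mu)$. Start from the signed measure $r\mu$ at the root and apply $\nu$ at every internal vertex. Let $k_\tau(x_1,\dots,x_d)$ be the $\mu^{\otimes d}$-density of the resulting measure at the leaves. Its existence is shown in Appendix A.

Choose $W\ge1$ and a set $\mathcal X_0$ on which $\varphi\ge1/W$. Put
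$$H_\tau=J_\tau(\widetilde T_1,\dots,\widetilde T_d)\,k_\tau(X_1,\dots,X_d)\prod_{i=1}^d\frac{I(\Delta_i=\iota_i,\ X_i\in\mathcal X_0)}{\varphi(X_i)}.$$
Let $U_N$ denote the average over ordered tuples of distinct members of a sample of size $N$. The basic estimator is
$$\widetilde\psi=\sum_{d\le d_n}\sum_{\tau\in\mathcal T_d}U_N(H_\tau),\qquad d_n=\lceil4\log n\rceil.\tag{3}$$

### 2.3 Two candidate pairs at once

Under (A1), let $\mu$ be Lebesgue measure and $\sigma=(\log n)^{-2}$. A *candidate* is a pair $i=(\mathcal A,\mathcal A')$ of subspaces of dimensions $q,c$ with $\Theta\ge\theta$. Let $\nu_i$ send $x$ to $(x+y,x+z)$, with independent
$$y\sim N(0,\sigma^2P_{\mathcal A^\perp}),\qquad z\sim N(0,\sigma^2P_{\mathcal A'^\perp}).$$
For two candidates, let $\nu_i*\nu_j$ add independent displacements of both kinds, and put
$$\nu_{ij}=\nu_i+\nu_j-\nu_i*\nu_j.\tag{4}$$
This kernel is exact if either candidate is correct. We need not know which one.

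## 3 Implementation of the method

Let $\phi$ be Lipschitz on $\{|x|\le R\}$ and zero outside, and take $\mathcal X_0=\{|x|\le R+1\}$.

**Step 1.** Choose a $\delta_n$-net $\mathcal N$ of candidates, in the operator norm of their projections. Here $\delta_n=\exp(-A\log^2n)$ for a large constant $A$, and $\log|\mathcal N|\lesssim\log^2n$.

**Step 2.** Form $\lceil8\log(n|\mathcal N|)\rceil$ disjoint blocks of the sample, of the largest common size. For $i,j\in\mathcal N$, compute (3) with $\nu_{ij}$ on each block. Let $\widehat\psi_{ij}=\widehat\psi_{ji}$ be the median.

**Step 3.** Choose $i$ to minimize $\max_j\widehat\psi_{ij}-\min_j\widehat\psi_{ij}$, and set $\widehat\psi_\ell(\phi)=\widehat\psi_{ii}$.

**Step 4.** Do this for every slice and every coordinate of $xI(|x|\le R)$, with $R$ a large constant. Let $\widehat P$ project on the first $q$ left singular vectors of the resulting matrix.

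## 4 Theoretical results

### 4.1 Justification of the method

Conditions 1 and 2 are assumed throughout. Write
$$e_\tau=\int J_\tau k_\tau\prod_if_{\iota_i}(t_i,x_i)\,dt\,d\mu^{\otimes d}.$$
This equals $EH_\tau$ when $\mathcal X_0$ is the whole space.

**Lemma 1.** *If $\nu$ is exact, then $|\psi_\ell(\phi)-\sum_{d\le d_n}\sum_{\tau\in\mathcal T_d}e_\tau|\le\|r\|_1/n$.*

**Lemma 2.** *If $N\ge576\,d_nWK$, then $\operatorname{var}(\widetilde\psi)\le A_0W\|r\|_2^2/N$ for an absolute constant $A_0$, whether or not $\nu$ is exact.*

**Lemma 3.** *The three terms of (4) are $K$-splits with $K=\sigma^{-p}/\theta$. If $i$ or $j$ equals $(\mathcal B_T,\mathcal B_C)$, then $\nu_{ij}$ is exact.*

These lemmas are proved in Appendix A.

### 4.2 Asymptotic properties

We begin with known nonlinear indices. Propositions C.1 and C.3 of [3] treat this case under assumptions on the bias of kernel smoothers. When the design is known, a bound on dependence can replace those assumptions.

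**Theorem 1.** *Let $u$, $v$ and the law of $X$ be known. Suppose that the law of $(u(X),v(X))$ is at most $K$ times the product of its marginals, and that $n\ge576\,d_nK$. For any feature map $\phi$ with values in $\ell_2$ and $E\|\phi(X)\|^2<\infty$, an estimator of the form (3) satisfies*
$$E\|\widetilde\psi-\psi_\ell(\phi)\|^2\le(A_0+1)\,E\|\phi(X)\|^2/n.$$

In the next two theorems both subspaces are unknown.

**Theorem 2.** *Let $\theta\ge n^{-1}(\log n)^{2p+4}$. Uniformly over $\mathcal P(\theta)$, with probability $1-O(n^{-1})$, the estimators of Section 3 satisfy*
$$|\widehat\psi_\ell(\phi)-\psi_\ell(\phi)|+\|\widehat P-P_{\mathcal B_T}\|\lesssim n^{-1/2}\log n.$$

Theorems 1 and 2 are proved in Appendix B. For smaller angles a different estimator is needed. It searches for the fine oscillations that could create a moiré pattern.

**Theorem 3.** *Let $q=1$ and $\theta\le n^{-1/2}$. There is a randomized estimator $\widehat P$ such that, uniformly over $\mathcal P(\theta)$ and with probability $1-O(n^{-1})$,*
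$$\|\widehat P-P_{\mathcal B_T}\|\lesssim(\log n)^2(n^2\theta)^{-1/5}.$$

Appendix C contains the construction and proof. The last theorem shows that neither threshold can be improved by a power of $n$.

**Theorem 4.** *Let $\lambda$ be a sufficiently small constant, and allow randomized estimators.*

*(a) For every estimator $\widehat P$, some law in $\mathcal P(\theta)$ gives, with probability at least $1/4$,*
$$\|\widehat P-P_{\mathcal B_T}\|\gtrsim\frac1{\sqrt n}+\min\Big\{1,\ \frac{(\log n)^{-3/4}}{n\sqrt\theta}\Big\}.$$

*(b) Fix $\eta>0$ and a bounded $\phi$ with $E\phi(X)\ne0$, and let $\theta\le n^{-1-\eta}$. For every estimator $\widehat\psi$, some law in $\mathcal P(\theta)$ gives $|\widehat\psi-\psi_1(\phi)|\gtrsim1$ with probability at least $1/4$. This holds even if $\mathcal B_T$ and $\mathcal B_C$ are known.*

The proof is in Appendix D. Part (b) includes the slice probability, $\phi=1$. Between the two thresholds, a lifetime direction is therefore estimable although the slice probabilities used by SIR are not.

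## 5 Conclusion

Separation between the lifetime and censoring subspaces can replace smoothness of the links. The critical separation is $n^{-1}$ for nearly root-$n$ estimation, and $n^{-2}$ for consistent estimation of one direction.

Between the thresholds our bounds have exponents $1/5$ and $1/2$ in $n^2\theta$, so the exact rate there remains open. So does the consistency threshold for $q\ge2$. The upper bounds use a known design and an early signal, and do not cover unknown nonlinear indices. The estimators establish statistical possibility and are not computationally efficient.

## 6 Appendix

### A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Give the supremum norm to pairs $\mathbf f=(f^1,f^0)$ of bounded Borel functions of $(t,x)$, $t\in[0,1]$. Define
$$Q(\mathbf f,\mathbf g)(t,x)=\int_0^t\!\!\int\big(f^1(t,x')g^0(s,x''),\ f^1(s,x')g^0(t,x'')\big)\,\nu(x;dx',dx'')\,ds.$$
This bilinear map has norm at most 3. By (1) and (2), $(f_T,f_C)$ solves $\mathbf f=(f_1,f_0)+Q(\mathbf f,\mathbf f)$.

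Put $\mathbf f_\tau=(f_1,f_0)$ for a single leaf, and $\mathbf f_\tau=Q(\mathbf f_{\tau'},\mathbf f_{\tau''})$ for a tree with subtrees $\tau',\tau''$. Then $\|\mathbf f_\tau\|\le3^{d-1}a^d$. These bounds sum to the smaller root of $y=a+3y^2$, which is $1/12$. Thus $\sum_\tau\mathbf f_\tau$ solves the same equation.

On the ball of radius $1/12$, the right side of the equation has Lipschitz constant at most $1/2$. The two solutions therefore agree. Unfolding the recursion gives $e_\tau=\int_{D_\ell}\int rf^1_\tau\,d\mu\,dt$. The omitted terms total at most
$$\|r\|_1\sum_{d>d_n}12^{d-1}a^d\le\|r\|_1(3/4)^{d_n}\le\|r\|_1/n.\qquad\square$$

**Proof of Lemma 2.** Choosing one of the three splits at each internal vertex gives at most $12^{d-1}$ labelled trees with $d$ leaves. Fix one, with kernel $H$, and fix a set $S$ of $s\ge1$ leaves.

Start from $\mu$ at the root and keep only $S$ and its ancestors. A vertex with one remaining child preserves $\mu$. Each of the $s-1$ vertices with two children costs a factor $K$. Hence the measure at $S$ is at most
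$$K^{s-1}\mu^{\otimes s}.\tag{5}$$
Now start from $|r|\mu$. For a function $w\ge0$ of the leaves in $S$, Cauchy–Schwarz and (5) give
$$\int|r(x)|\,E_xw\,\mu(dx)\le\|r\|_2K^{(s-1)/2}\|w\|_2.$$
So the measure at $S$ has a density of $L^2$ norm at most $K^{(s-1)/2}\|r\|_2$. In particular, $k_\tau$ exists.

Since $f_0,f_1\le a$ and $J_\tau$ vanishes outside $[0,1]^d$,
$$E\big\{E(H\mid O_i,\ i\in S)^2\big\}\le a^{2(d-s)}(aW)^sK^{s-1}\|r\|_2^2.$$
The Hoeffding component $H_S$ obeys the same bound on $EH_S^2$. Its U-statistic has variance at most $\binom Ns^{-1}EH_S^2\le(s/N)^sEH_S^2$. By assumption, $d_nWK/(aN)\le1/36$. Therefore
$$\operatorname{sd}U_N(H)\le a^d\|r\|_2\Big(\frac{dW}{aN}\Big)^{1/2}\sum_{s=1}^d\binom ds6^{1-s}\le a^d\|r\|_2\Big(\frac W{aN}\Big)^{1/2}d^{3/2}(7/6)^{d-1}.$$
The sum over all labelled trees converges because $12a\cdot7/6=7/8$. $\square$

**Proof of Lemma 3.** Translations preserve Lebesgue measure, so it suffices to bound the density of $y-z$. The matrix $P_{\mathcal A^\perp}+P_{\mathcal A'^\perp}$ has eigenvalues $1\pm\cos\alpha$ for each principal angle $\alpha$. Its other eigenvalues are 1 or 2. Its determinant is thus at least $\theta^2$, and the density is at most $\sigma^{-p}/\theta$. Further convolution preserves this bound.

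If $i$ is correct, its displacements leave the integrand in (2) unchanged. Then $\nu_i$ gives the required product, and the other two terms cancel. The case of $j$ is symmetric. $\square$

### B. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Let $\mu$ be the law of $X$, with $\varphi=W=1$ and no truncation. Draw $x'$ and $x''$ independently from $\mu(\cdot\mid u=u(x))$ and $\mu(\cdot\mid v=v(x))$. On the null set where these laws are not carried by the level sets, put $x'=x''=x$.

This kernel is exact. Started from $\mu$, it has the density ratio of the indices, evaluated at $(u(x'),v(x''))$, as its density with respect to $\mu\otimes\mu$. It is therefore a $K$-split. Apply Lemmas 1 and 2 to each coordinate of $\phi$ and sum. $\square$

**Proof of Theorem 2.** The block size satisfies $N\gtrsim n/\log^2n$, and $K\le n/\log^4n$. By Lemmas 2 and 3, every block estimator has variance $O(1/N)$. Let $i_0\in\mathcal N$ be nearest to the true pair. We show that the bias with $\nu_{i_0j}$ is $O(1/n)$ for every $j$.

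In a labelled tree with root $x$, the leaves are $x+\xi_1,\dots,x+\xi_d$. The $\xi_i$ are jointly normal, each with covariance at most $2d_n\sigma^2I_p$. For $|x|\le R$, the chance that some leaf falls outside $\mathcal X_0$ is $O(1/n)$. Truncation therefore costs $O(1/n)\sum_d12^{d-1}a^d=O(1/n)$.

Next replace $i_0$ by the true pair. The one-leaf term does not change. For $d\ge2$, the covariance entries change by $O(\delta_n)$. By (5), the vector $\zeta=(\xi_i-\xi_1)_{i\ge2}$ has density $p_V\le K^{d-1}$. Its covariance $V$ has norm at most 1, so
$$\lambda_{\min}(V)\ge\det V\ge e^{-O(\log^2n)}.$$
Given $\zeta$, the vector $\xi_1$ has a law $N(M\zeta,V_1)$. In the coordinates $(x_1,\zeta)$, the signed density of the leaves is
$$p_V(\zeta)\,E\,r(x_1-M\zeta-V_1^{1/2}Z),\qquad Z\sim N(0,I_p).$$

By the bound on $V^{-1}$, the replacement changes $p_V$ in $L^1$, and $M,V_1$ in norm, by at most $\delta_ne^{O(\log^2n)}$. The matrix square root is $1/2$-Hölder, and $\|r(\cdot+y)-r\|_1\lesssim|y|$. Hence the density of the leaves changes in $L^1$ by at most $\delta_n^{1/2}e^{O(\log^2n)}$. This is at most $1/n$ for large $A$. After the replacement the kernel is exact, so Lemma 1 gives the bias bound.

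By Chebyshev's and Hoeffding's inequalities, with probability at least $1-1/n$,
$$\max_j|\widehat\psi_{i_0j}-\psi_\ell(\phi)|\le\rho,\qquad\rho\lesssim n^{-1/2}\log n.$$
The row $i$ chosen in Step 3 then has range at most $2\rho$. It contains $\widehat\psi_{ii_0}$, so $|\widehat\psi_{ii}-\psi_\ell(\phi)|\le3\rho$.

Finally, reflection in $\mathcal B_T$ shows that $E[XI(|X|\le R,\ T\in D_\ell)]\in\mathcal B_T$. For large $R$, the matrix of these vectors has $q$th singular value at least $\lambda/2$. The usual singular subspace perturbation bound finishes the proof. $\square$

### C. Proof of Theorem 3

Put $\epsilon_n=(\log n)^2(n^2\theta)^{-1/5}$. We may assume $\epsilon_n<1$. Then $\theta>n^{-2}$ and $\epsilon_n\ge n^{-3/10}\ge\theta$. Let the unit vector $\beta$ span $\mathcal B_T$. Call a quantity *negligible* if it is smaller than every power of $1/n$. We first prove two propositions.

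For a function $m$ of standard normal variables with joint density $\varphi$, let $\widehat m$ be the unitary Fourier transform of $m\sqrt\varphi$. In one variable, $\widehat1(\xi)=(2/\pi)^{1/4}e^{-\xi^2}$. Given $\vartheta\in[\theta/4,1]$, put
$$\Omega=\frac{\log n}\vartheta,\qquad I_j=[(j-\tfrac12)\Omega,(j+\tfrac12)\Omega),\qquad\kappa=\frac1{50\log n}.$$
For functions of one variable define
$$\|m\|_*=\sup_{j\in\mathbb Z}(1+|j|)^{-\kappa}\|\widehat m\|_{L^2(I_j)}.$$
Note that $\|m\|_*^2\le E|m|^2$ and $n^{3\kappa}<1.1$.

**Proposition C.1.** *Let $Z\sim N(0,I_p)$, $|m|\le1$ and $|G|\le1$. Suppose that $G$ is invariant under translation along a unit vector $w$ with $w_1\ge\vartheta$. With $Y=m(Z_1)G(Z)$, each of*
$$\|E(Y\mid Z_1)\|_*,\qquad\|E(Y\mid Z_2)\|_*,\qquad|EY|$$
*is at most $2\|m\|_*+1/n$.*

**Proof.** Write $z=(z_1,z')$. Since $G(z)=G(0,z'-z_1w'/w_1)$, the function $E(G\mid Z_1)$ is either constant or a normal convolution of a function bounded by 1. The standard deviation is $w_1/|w'|\ge\vartheta$.

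Cutting off the Fourier transform of this normal density smoothly between $\Omega/2$ and $\Omega$ changes the density negligibly in $L^1$. So $E(G\mid Z_1)$ differs negligibly, in supremum norm, from a function with spectrum in $[-\Omega,\Omega]$. After multiplication by that function, only $I_{j-1},I_j,I_{j+1}$ contribute to $I_j$. The first bound follows because $1.1\sqrt3<2$.

For the other bounds, take a complex function $k(z')$ with $E|k|^2=1$. Conditioning on $P_{w^\perp}Z$ amounts to integrating $mk\sqrt\varphi$ along $w$ against the square root of the univariate normal density. By Plancherel's identity and Cauchy–Schwarz,
$$\begin{aligned}|E(Yk)|^2&\le E\big|E(mk\mid P_{w^\perp}Z)\big|^2=\int_{w^\perp}\Big|\int\widehat{mk}(y+sw)\,\widehat1(s)\,ds\Big|^2dy\\&\le\sqrt2\int|\widehat m(\xi_1)|^2\,|\widehat k(\xi')|^2\,e^{-(w^T\xi)^2}d\xi.\end{aligned}$$

By duality, it suffices to take $k=k(z_2)$ with transform supported in $-I_j$, and also $k=1$ with $j=0$. In both cases $|\widehat k|^2$ has negligible mass outside $|\xi'|\le(1+|j|)\Omega$.

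For fixed $\xi'$ in this ball, the exponential is negligible unless $\xi_1$ lies within $\Omega/2$ of $-w'^T\xi'/w_1$. Two windows $I_{j'}$ cover that interval, and both satisfy $1+|j'|\le n^3(1+|j|)$. Up to a negligible term,
$$|E(Yk)|^2\le2\sqrt2\,(1.1)^2(1+|j|)^{2\kappa}\|m\|_*^2.$$
The numerical constant is less than 4. $\square$

We now define a score for unit vectors $b,b'$, with $h=\sin\angle(b,b')>0$. In their plane take unit vectors $b_1\perp b'$ and $b_2\perp b$ with $b^Tb_1=b'^Tb_2=h$. Append an orthonormal basis of the complement to form a matrix $B$. Then $|\det B|=h$ and $\|B\|^2\le2$.

Let $x_0$ range over a $1/n$-net of $\{|x|\le R\}$ of polynomial size, with $R$ a large constant. Consider the design
$$X=x_0+BZ/2,\qquad Z\sim N(0,I_p),\tag{6}$$
keeping the conditional laws of $T$ and $C$. Under (6), put
$$\bar S(t)=\exp\Big\{-\int_0^t\frac{Ef_1(s,X)}{P(\widetilde T\ge s)}\,ds\Big\},\qquad Y_t=1-\frac{1-\Delta I(\widetilde T\le t)}{\bar S(t\wedge\widetilde T)}.$$
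Define
$$\mathcal S(b,b')=\max_{x_0}\sup_{t\le1}\|E(Y_t\mid Z_1)\|_*.$$
Replacing $Z_1$ by $Z_2$ gives $\mathcal S(b',b)$.

**Proposition C.2.** *If $b=\beta$, $h\ge\epsilon_n/2$ and $\vartheta\le\theta/(h+2\theta)$, then $\mathcal S(\beta,b')-\mathcal S(b',\beta)\gtrsim h$.*

**Proof.** Under (6) the lifetime depends on $Z_1$ only. Take a unit vector $e\perp\mathcal B_C$ with $\beta^Te\ge\theta$, and write $e=By$. Then $y_1\ge\theta/h$ and $|y'|\le1+y_1$. The censoring law is thus invariant along $w=y/|y|$, and $w_1\ge\vartheta$.

Put $m_t=1-(1-F_T(t,\cdot))/\bar S(t)$, a function of $Z_1$. Since $\bar S\ge e^{-1/15}$, we have $|m_t|\le1$. Direct calculation gives $EY_t=0$ and
$$E(Y_t\mid Z)=m_t-G_t,\qquad G_t=F_C(t,\cdot)m_t-\int_0^tf_C(s,\cdot)m_s\,ds.$$
Consequently,
$$E(Y_t\mid Z_1)=m_t-E(G_t\mid Z_1),\qquad E(Y_t\mid Z_2)=EG_t-E(G_t\mid Z_2).$$

Let $\mathcal M=\max_{x_0}\sup_t\|m_t\|_*$. By Proposition C.1, each of the three terms involving $G_t$ has norm at most $2a(2\mathcal M+1/n)$. As $a=1/16$,
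$$\mathcal S(\beta,b')\ge\tfrac34\mathcal M-1/n,\qquad\mathcal S(b',\beta)\le\tfrac12\mathcal M+1/n.$$

It remains to show that $\mathcal M\gtrsim h$. Write $F_T(t,x)=F(\beta^Tx)$. By (A3), $t$ can be chosen so that $|E[UF(U)]|\ge\lambda/(2\sqrt L)$ for standard normal $U$. Let $\bar F(s)=EF(s+hZ_1/2)$ and $U_0\sim N(0,1-h^2/4)$. Then
$$E[U_0\bar F(U_0)]=(1-h^2/4)\,E[UF(U)].$$
Since $\bar F$ is bounded, this forces $\sup_{|s|\le R}|\bar F'(s)|\gtrsim1$ for large $R$. Also $|\bar F''|\lesssim h^{-2}=o(n)$, so $|\bar F'(\beta^Tx_0)|\gtrsim1$ at some net point. There,
$$|E(Z_1m_t)|\ge\tfrac h2|\bar F'(\beta^Tx_0)|\gtrsim h.$$
The transform of $z_1$ has negligible mass outside $I_0$, and hence $\|m_t\|_*\gtrsim h$. $\square$

**Proof of Theorem 3.** Take a $\delta_n$-net of directions, with $\delta_n=\exp(-A\log^2n)$. For each pair with $h\ge\epsilon_n$, use $\vartheta=\theta/(4h)$. At a cost of $O(1/n)$ in the score, restrict $t$ to a $1/n$-grid and the windows to $|j|\le\exp(50\log^2n)$. This leaves $e^{O(\log^2n)}$ quantities to estimate.

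The density ratio of (6) to $N(0,I_p)$ is $O(1/h)$. Rejection sampling thus yields $\gtrsim nh$ independent observations from (6), except with probability exponentially small in $nh$. Estimate $-\log\bar S$ from half of them by the Nelson–Aalen estimator. By the Dvoretzky–Kiefer–Wolfowitz inequality and integration by parts, the resulting error in $Y_t$ is $O((\log^3n/(nh))^{1/2})$. This holds for all designs and times with probability $1-O(1/n)$.

Condition on this half, and split the other half into $\lceil\log^3n\rceil$ blocks of size $N$. Let $\Pi_j$ be the projection that restricts $\widehat m$ to $I_j$. Let $\chi$ multiply by $I(|z|\le\log n)$, which changes bounded functions negligibly in $L^2$. The operator $\Gamma=\chi\Pi_j\chi$ satisfies $0\le\Gamma\le1$ and has trace $\Omega\log n/\pi$.

Write $\Gamma(z,z')$ for its kernel with respect to the normal law. The U-statistic with kernel $Y_tY_t'\operatorname{Re}\Gamma(Z_1,Z_1')$, where primes mark a second observation, is unbiased for $\mathcal E=\|\Pi_j\chi E(Y_t\mid Z_1)\|_2^2$. Its variance is $O(\mathcal E/N+\Omega\log n/N^2)$.

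With probability at least $3/4$, the square root of its positive part is therefore within $O((\Omega\log n)^{1/4}N^{-1/2})$ of $\sqrt{\mathcal E}$. Take medians over the blocks. With probability $1-O(1/n)$, every score is then estimated with error
$$O\big((\log n)^2(n^2\theta h)^{-1/4}\big)=o(h).$$

Let $b_0$ be the net point nearest to $\beta$. Replace it by $\beta$, keeping $\vartheta$ fixed. The matrix $B$ can be chosen to change by $O(\delta_n/h)$, and $\bar S$ changes by $n^{O(1)}\delta_n$. The transform at frequency $\xi$ is the integral of the bounded function $E(Y_t\mid X=x)$ against a Gaussian times a complex exponential. That weight changes in $L^1$ by at most $n^{O(1)}(1+|\xi|)\delta_n$. For large $A$, the scores therefore change by $O(1/n)$, whatever the links.

Say that $b$ *beats* $b'$ if the estimate of $\mathcal S(b,b')$ exceeds that of $\mathcal S(b',b)$. By Proposition C.2, $b_0$ beats every net point with $h\ge\epsilon_n$. Select any net point with this property, or an arbitrary one if none exists. Two points cannot beat each other, so the sine of its angle with $b_0$ is less than $\epsilon_n$. $\square$

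### D. Proof of Theorem 4

For functions $\xi,\zeta$ of $x$, both bounded by 1, define a model on $[0,1]$ as follows.

- $f_C=(2+\zeta)/64$ on the first half of $D_1$.
- $f_T=(2+\xi)/64$ on the second half of $D_1$.
- $f_T=(2+\sin x_{\ell+1})/64$ on $D_\ell$, for $2\le\ell\le q$.

The densities vanish elsewhere, and the remaining masses are at $T=2$ and $C=3$.

With $a_1=1/(128L)$, the probability of escaping censoring is $\varpi=1-a_1(2+\zeta)$. Given $x$, the likelihood of a censored observation is $2L(1-\varpi)$. That of an uncensored observation is a linear combination of $\varpi$ and $\varpi\xi$, with fixed coefficients depending on the observation. All these likelihoods are bounded above and below on a common support.

If $\xi$ depends on $x_1$ and $\zeta$ on $x_1+2\theta x_2$, with $\theta\le1/2$, then (A1) and (A2) hold with
$$\mathcal B_T=\operatorname{span}(e_1,e_3,\dots,e_{q+1}),\qquad\mathcal B_C=\operatorname{span}(e_1+2\theta e_2,e_{q+2},\dots,e_{q+c}).$$
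Put
$$y_n=2\sqrt{\log n},\qquad I_j=[2\theta y_nj,\ 2\theta y_n(j+1)),\qquad I_j^+=I_{j-1}\cup I_j\cup I_{j+1}.$$
In comparing sample laws we condition every covariate on $|x_2|\le y_n$. This costs $O(1/n)$ in total variation. Then $x_1\in I_j$ implies $x_1+2\theta x_2\in I_j^+$.

**Part (a).** Let $P^\epsilon$, $0\le\epsilon\le1$, have $\xi=\alpha\sin(x_1+\epsilon x_2)$ and $\zeta=0$, for a small constant $\alpha$. Its censoring subspace may be chosen orthogonal to its lifetime subspace, so $P^\epsilon\in\mathcal P(\theta)$ for small $\lambda$. The lifetime subspace is at distance $\asymp\epsilon$ from that of $P^0$, and $\chi^2(P^0,P^\epsilon)\lesssim\epsilon^2$. Le Cam's inequality gives the term $n^{-1/2}$. This term dominates for $\theta\ge1/n$, so now let $\theta<1/n$.

Take a smooth compactly supported $g$ equal to 1 on $[-1,1]$. The Fourier transform of $(1-e^{i\epsilon y_ns})g(s)$ is a difference of two translates of that of $g$. Its $L^1$ norm is $O(\min(1,\epsilon y_n))$. By Fourier inversion there are a real random pair $(\omega,\chi)$ and a positive number $w\lesssim\min(1,\epsilon y_n)$ such that
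$$1-e^{i\epsilon y}=w\,Ee^{i(\omega y+\chi)},\qquad|y|\le y_n.$$

Take independent copies $(\omega_j,\chi_j)$ and independent uniform phases $\rho_j$. With $s=x_1+2\theta x_2$, put
$$\begin{aligned}\xi&=\alpha\sin x_1+\delta\sum_jI(x_1\in I_j)\sin\Big(x_1+\chi_j-\frac{\omega_jx_1}{2\theta}-\rho_j\Big),\\ \zeta&=\delta\sum_jI(s\in I_j^+)\cos\Big(\frac{\omega_js}{2\theta}+\rho_j\Big).\end{aligned}$$
Here $\delta^2=2\varpi_0\alpha w/a_1$ and $\varpi_0=1-2a_1$. For small $\alpha$ we have $\delta\le1/3$, so $|\xi|,|\zeta|\le1$. The random part of $E[X_1\xi(X)]$ has prior mean zero and variance $O(\theta y_n)$. Hence (A3) holds with prior probability tending to one.

Averaging over the prior gives $E\varpi=\varpi_0$ and
$$E(\varpi\xi)=\varpi_0\alpha\sin x_1-\frac{a_1\delta^2}2E\sin(x_1+\chi+\omega x_2)=\varpi_0\alpha\sin(x_1+\epsilon x_2).$$
Thus the average law of one observation is exactly $P^\epsilon$.

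Let $1+\Lambda$ and $1+\Lambda'$ be the likelihood ratios to $P^\epsilon$ of two independent prior draws. Both $\Lambda$ and $\Lambda'$ are $O(\delta)$ and have prior mean zero. Put $V_j=\int\Lambda\Lambda'I(x_1\in I_j)\,dP^\epsilon$. Then $EV_j=0$ and $|V_j|\lesssim\delta^2P(X_1\in I_j)$.

The variable $V_j$ depends only on the prior variables with indices $j-2,\dots,j+2$. Apply Hölder's inequality over the five residue classes, and then Hoeffding's lemma. The mixture of sample laws satisfies
$$1+\chi^2\le E\exp\Big(n\sum_jV_j\Big)\le\exp\{O(n^2\delta^4\theta y_n)\}\le\exp\{O(n^2\epsilon^2\theta y_n^3)\}.$$
Take $\epsilon$ to be a small multiple of $\min\{1,(n^2\theta y_n^3)^{-1/2}\}$. The total variation distance from $(P^\epsilon)^{\otimes n}$ is then at most $1/4$, and Le Cam's inequality proves (a).

**Part (b).** Fix an integer $k>1/\eta$. On $\{x_1+2\theta x_2\in I_j\}$, let $\zeta$ take a constant value, drawn independently and uniformly from $k+1$ fixed points of $[-1,1]$. Write $\varpi_j$ for the corresponding value of $\varpi$. A Vandermonde matrix is invertible, so there is a function $Q$ with
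$$|Q|\le1,\qquad EQ(\varpi_j)=b>0,\qquad E[Q(\varpi_j)\varpi_j^i]=0\quad(1\le i\le k).$$
Put
$$\xi=\tfrac12\sin x_1+\tfrac12\sum_{j\in3\mathbb Z}s_jI(x_1\in I_j).$$
Given $\zeta$, the signs $s_j$ are independent with means $\pm Q(\varpi_{j-1})Q(\varpi_j)Q(\varpi_{j+1})$. The two choices of $\pm$ define two priors with the same subspaces.

The interval lengths tend to zero. By Chebyshev's inequality, (A3) holds with prior probability tending to one, and $\psi_1(\phi)$ converges in prior probability to a common constant $\pm a_1b^3E\phi(X)/6$.

Group the observations by the set $I_j^+$, $j\in3\mathbb Z$, that contains $x_1+2\theta x_2$. Given the covariates, the groups are independent under each mixture. The probability that some group has more than $k$ members is $O(n^{k+1}(\theta y_n)^k)=o(1)$.

Since $s_j^2=1$, the likelihood of a group with at most $k$ members is $G_0+s_jG_1$. Here $G_0,G_1$ are polynomials of degree at most $k$ in $\varpi_{j-1},\varpi_j,\varpi_{j+1}$. The polynomial $G_1$ has no constant term, because $\xi$ enters only through $\varpi\xi$. Hence $E(s_jG_1)=0$ under both priors.

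The two mixtures therefore have total variation distance $o(1)$, while their values of $\psi_1(\phi)$ stay a constant distance apart. This proves (b). $\square$
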